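# The Well-Tempered Language Model: How Many Tokens Does Exact Temperature Scaling Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models apply temperature token by token. This differs from tempering the distribution of whole texts, and it loses the guarantees that temperature scaling enjoys in classification. We show that the defect is not inherent to autoregressive generation. Every distribution over finitely many texts is generated by a model with a scratchpad that is never told the temperature, and whose token-level tempering equals sequence-level tempering exactly, at all temperatures. Our main theorem determines how many tokens this takes. For a vocabulary of size $K$ and $K^T$ texts, with $T\ge\max\{1,(\log\log K)^2\}$, the optimal expected length at inverse temperature $\beta$ is $T+v_\beta/\log^2K$ up to universal constants. Here $v_\beta$ is a sub-Gaussian version of the heat capacity. For each distribution, a single model attains this bound at every $\beta$. The cost is linear for Markov chains and never more than quadratic. It is quadratic for a mixture of two genres, even if a constant error is allowed. We also show that exactness generically requires a scratchpad of unbounded length, and that it cannot be obtained efficiently by querying an existing model.

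## 1 Introduction

Temperature is the usual way to control the randomness of a probabilistic model. For classifiers, Mattei and Loureiro (2026) give three reasons to trust it. Heating increases uncertainty in the strong sense of majorisation. A tempered model is the information projection of the original one onto a level set of the entropy. Finally, the ranking of the classes never changes.

These properties would carry over to language models if temperature acted on whole texts. In practice it acts on each token in turn, and the same authors exhibit a two-token model whose entropy is then not even monotone. Skobelev et al. (2026) give a similar example for the collision probability.

Existing remedies are approximate, and they abandon the standard sampler. They either feed the temperature to the network (Shih et al., 2023) or run a Monte Carlo algorithm on top of it (Karan and Du, 2025; Azizi et al., 2026). This leaves a basic question open: *is token-level temperature itself at fault, or only the way in which texts are factorised into tokens?* A model that writes scratch tokens before answering can generate the same distribution in many ways, and these respond differently to temperature. We call a model *well-tempered* if its response is exactly sequence-level tempering. After the definitions of Section 2, our **main contributions** are:

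- In Section 3, we show that every distribution has a well-tempered model, and we determine its optimal length up to universal constants. The bounds match for each distribution and each temperature.
- In Section 4, we give the construction. The model uses its own tokens as a heat bath.
- In Section 5, we rule out two shortcuts. Models of bounded length are almost never well-tempered. Decoders that query an existing model, and always preserve its most likely text, cannot cool any model efficiently.

**Notation.** Logarithms are natural unless a base is given, and $H$ is the Shannon entropy. For a distribution $q$, we write $q_\beta\propto q^\beta$, with the same support as $q$. The letters $c,C$ denote positive universal constants whose values may change from line to line.

## 2 What is a well-tempered language model?

A *language* is a distribution $p$ with full support on a set of $N\ge2$ texts. Tokens belong to a vocabulary of size $K\ge2$. We put
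$$T=\log_KN,\qquad \ell=\log_2K,\qquad \Lambda=\log_2N=T\ell .$$
If the texts are all strings of a given length, then $T$ is that length.

A *model* writes tokens one at a time. As a function of the tokens written so far, it either stops and returns a text, or supplies a next-token distribution $\pi$, which may have zeros. At inverse temperature $\beta$, the next token is drawn from $\pi_\beta$. The model does not receive $\beta$. We denote by $P_\beta$ the law of the returned text, with non-termination counted as an extra outcome, and by $L(\beta)$ the expected number of tokens.

This definition covers all tokenisations and all chains of thought. If the text must be written out after the scratchpad, this can be done with tokens of probability one, which temperature does not affect.

**Definition 1.** A model is *well-tempered* for $p$ if $P_\beta=p_\beta$ for all $\beta>0$.

Such a model generates $p$ at $\beta=1$. Under temperature it behaves exactly like a classifier with $N$ classes, so it inherits the three properties above. When $N\le K$, a single token suffices. We therefore assume $T\ge1$.

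### 2.1 The heat capacity of a language

Define the *energy* of a text by $E(y)=\log_2(\max p/p(y))\ge0$. Then
$$p_\beta(y)=\frac{2^{-\beta E(y)}}{Z(\beta)},\qquad 1\le Z(\beta)\le N .$$
Let $V(q)=\mathrm{Var}_q(\log q)$. The quantity $V(p_\beta)$ is the *heat capacity*. By Proposition 2 of Mattei and Loureiro (2026), it equals $-\beta\,dH(p_\beta)/d\beta$.

We need its sub-Gaussian version. Put
$$\psi_q(\lambda)=\log\mathbb E_{y\sim q}\,e^{\lambda(-\log q(y)-H(q))},\qquad v(q)=\sup_{0<|\lambda|\le1}\frac{2\psi_q(\lambda)}{\lambda^2}.$$
Expanding the definitions gives
$$\psi_q(\lambda)=\log\sum_yq(y)^{1-\lambda}-\lambda H(q)=\mathrm{KL}(q\,\|\,q_{1-\lambda}).\tag{1}$$

**Lemma 1.** *If $q$ is a distribution on $n\ge2$ points, then*
$$V(q)\le v(q)\le\max\Big\{4\sup_{1/2\le\alpha\le2}V(q_\alpha),\ 8\log n\Big\}\le16(\log_2n)^2 .$$

The proof is in Appendix A. It is well known that the largest heat capacity of an $n$-state system has order $\log^2n$ (Reeb and Wolf, 2015; Correa et al., 2015).

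### 2.2 The history of the problem

At a single known temperature, we are asking how many fair coins are needed to sample a known distribution. The answer is its entropy, up to an additive constant (Knuth and Yao, 1976; Han and Hoshi, 1997). Our main theorem is an analogue of this result for an unknown temperature.

A well-tempered model is a kind of *Bernoulli factory*, that is, a procedure that turns coins of unknown bias into an exact sample whose law depends on that bias (Keane and O'Brien, 1994; Nacu and Peres, 2005). From this viewpoint, existence alone is easy. One can propose a uniform text and accept it with the coin of Lemma 3, but this can take of order $K^T$ attempts. The closest constructions are those of Mossel and Peres (2005) and Morina et al. (2022) for rational functions. They do not determine the optimal cost, and the bounds of Morina et al. depend on the degree and on the mixing of an auxiliary Markov chain.

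The opposite problem, where the temperature is known and the distribution is not, is studied by Dughmi et al. (2017) and in arXiv:2612.47133. To our knowledge, the length of well-tempered models has not been studied before.

## 3 How many tokens does it take?

**Theorem 3.1.** *Let $p$ be a language with $T\ge\max\{1,(\log\log K)^2\}$.*

*(i) Every well-tempered model satisfies, for all $\beta>0$,*
$$L(\beta)\ge\max\Big\{T,\ \frac{v(p_\beta)}{16\,\ell^2}\Big\}.$$

*(ii) There is a well-tempered model that satisfies, for all $\beta>0$,*
$$L(\beta)\le C\Big(T+\frac{v(p_\beta)}{\ell^2}\Big).$$

The constant $C$ does not depend on $p$, $N$, $K$ or $\beta$. For $K=10^5$, the condition on $T$ holds as soon as $T\ge6$. If we only assume $T\ge1$, part (i) is unchanged and part (ii) holds with an extra term $C\log^2(2\Lambda)$.

Combining the theorem with Lemma 1 gives a statement about the ordinary heat capacity.

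**Corollary 1.** *Under the same assumption, the infimum of $\sup_\beta L(\beta)$ over well-tempered models is within universal constant factors of*
$$T+\ell^{-2}\sup_{\beta>0}V(p_\beta).$$
*In particular, it is at most $CT^2$.*

### 3.1 Why does heat capacity cost tokens?

Temperature can influence the text only through the sampled tokens, and each token has a limited sensitivity to it.

**Lemma 2.** *For every model, every $\beta>0$ and every $\lambda\in[-1,1)$,*
$$\mathrm{KL}(P_\beta\,\|\,P_{(1-\lambda)\beta})\le8\lambda^2\ell^2L(\beta).$$

This is the change-of-measure argument of sequential analysis (see e.g. Kaufmann et al., 2016). Together with (1), it gives the second bound in Theorem 3.1(i). It also applies to models that are only approximately well-tempered.

**Proposition 1.** *Let $W\ge3$. Suppose that, for some $a$, the events $\{-\log p_\beta(y)\le a\}$ and $\{-\log p_\beta(y)\ge a+W\}$ both have probability at least $1/4$ under $p_\beta$. If $P_\gamma$ is within total variation $1/20$ of $p_\gamma$ for $\gamma=\beta$ and for $\gamma=(1+3/W)\beta$, then*
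$$L(\beta)\ge\frac{W^2}{3600\,\ell^2}.$$

These lower bounds are proved in Appendix B. Thus a model that writes $O(T)$ tokens cannot follow sequence-level temperature once the interquartile range of the log-likelihood is much larger than $\ell\sqrt T$. This holds whatever its architecture, tokenisation or training.

### 3.2 Three examples

**Markov chains have linear cost.** Let $p$ be the law of $T$ steps of a fixed finite-order Markov chain with positive probabilities. By Perron–Frobenius theory, the second derivative of $\gamma\mapsto\log\sum_yp(y)^\gamma$ is $O(T)$, locally uniformly in $\gamma>0$. Lemma 1 then gives $v(p_\beta)=O(T)$. At each fixed temperature, exactness costs only a constant factor.

**Two genres have quadratic cost.** Take the counter-example of Mattei and Loureiro (2026) and repeat its second step. The first bit is Bernoulli with parameter $0.51$. Depending on its value, the other $T-1$ bits are independent with parameter $0.01$ or $0.51$. By the law of large numbers, $-\log p(y)/T$ concentrates near two distinct values, with probabilities tending to $0.49$ and $0.51$. Proposition 1 applies at $\beta=1$ with $W$ of order $T$. The optimal length is therefore of order $T^2$, whether or not an error of $1/20$ is allowed.

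**Hierarchical softmax.** A softmax over $N$ classes can be factorised into about $\log_2N$ binary decisions (Morin and Bengio, 2005), but this does not commute with temperature. By Theorem 3.1 with $K=2$, an expected $O(\log^2N)$ decisions always suffice for a factorisation that does. The previous example shows that this order is optimal.

## 4 A heat bath made of tokens

A natural attempt is to estimate $\beta$ from scratch tokens and then sample from $p_{\hat\beta}$. This produces a mixture of tempered distributions, which is generally not $p_\beta$. We use instead a rejection step whose accepted output has law $p_\beta$ *whatever the estimate*. A good estimate only serves to make acceptance likely.

### 4.1 Two elementary tools

Uniform tokens are unaffected by temperature. Read them as the base-$K$ digits of a uniform variable, and invert the distribution function of a known law on $n$ outcomes. After $t$ tokens, the outcome is undetermined with probability at most $nK^{-t}$. Hence *any known law on $n$ outcomes can be sampled with at most $\log_Kn+3$ tokens in expectation.*

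The second tool produces an unnormalised Boltzmann factor.

**Lemma 3.** *For every $D\ge0$, there is a procedure that, at every $\beta>0$, succeeds with probability $\frac12\,2^{-\beta D}$ and uses at most $C$ tokens in expectation.*

The proof, in Appendix C, adapts the linear Bernoulli factory of Huber (2016).

### 4.2 Trials that are exact at every temperature

A *bath* with unit $\delta\ge0$ is a fixed list of independently drawn tokens. In each position, every allowed symbol has an integer level $j\ge0$, and the model gives it probability proportional to $2^{-\delta j}$. Let $S$ be the sum of the levels drawn, and let $\Omega(s)$ be the number of configurations with $S=s$. After tempering, each of them has probability $g(\beta)2^{-\beta\delta s}$, where $g(\beta)$ is a normalising constant.

Choose integers $k(y)$ with $\delta k(y)\le E(y)$, and a finitely supported function $m:\mathbb Z\to[0,\infty)$, such that
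$$\sum_ym(s-k(y))\le\Omega(s)\qquad\text{for all }s\in\mathbb Z.\tag{2}$$
A *trial* consists of three steps:

1. Draw the bath.
2. Select the text $y$ with probability $m(S-k(y))/\Omega(S)$, and fail with the remaining probability.
3. Accept $y$ if the procedure of Lemma 3 succeeds for $D=E(y)-\delta k(y)$.

Steps 2 and 3 use at most $CT$ tokens in expectation.

**Lemma 4.** *At every $\beta>0$, the probability that a trial accepts $y$ is proportional to $p_\beta(y)$.*

*Proof.* Step 2 selects $y$ with probability
$$\sum_sg(\beta)2^{-\beta\delta s}m(s-k(y))=2^{-\beta\delta k(y)}\cdot g(\beta)\sum_jm(j)2^{-\beta\delta j}.\tag{3}$$
Only the first factor depends on $y$, and step 3 turns it into $\frac12\,2^{-\beta E(y)}$. ∎

Sharing equiprobable configurations among outcomes is also the principle behind Mossel and Peres (2005). The difficulty here is to satisfy (2) with a short bath while accepting with constant probability.

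### 4.3 Choosing the bath

The fluctuations of the bath must cover those of the energy of the text. A bath of $n$ suitable tokens has variance of order $n\ell^2$, which explains the term $v(p_\beta)/\ell^2$.

Let $d=\lfloor\ell\rfloor\ge\ell/2$. A *gap token* has one symbol at level $0$ and $2^{d-1}$ symbols at level $d$. This is essentially the optimal thermometer of Correa et al. (2015). With unit $\delta=1/b$, it lands at level $d$ with probability
$$\theta(u)=\frac1{1+2^{1+u}},\qquad u=d\,(\beta/b-1).\tag{4}$$
A *ladder token* has $2^j$ symbols at level $j$, for each $0\le j<d$. Both kinds use at most $K$ symbols.

**The tuned trial.** This trial takes a guess $b>0$ for $\beta$ and a budget $n\in\{9,36,144,\dots\}$. Put
$$\delta=1/b,\qquad w=d\sqrt n,\qquad\kappa=\lceil2\Lambda\rceil,\qquad k(y)=\min\{\lfloor bE(y)\rfloor,\kappa\}.$$
The bath consists of $n$ gap tokens and one ladder token. Let $B_t$ be the law of $S$ when $\beta/b=t$.

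Let $r$ be the distribution on texts proportional to $2^{-k(y)}$. For $a\in\mathbb Z$, let $\nu_a$ be the law of $k(Y)+a+U$, where $Y\sim r$ and $U$ is an independent uniform variable on $\{0,\dots,w-1\}$. Choose $a$ to minimise
$$M=\max_{s:\,\nu_a(s)>0}\ \frac{\nu_a(s)}{B_1(s)} .$$
If $M=\infty$, the trial fails at once. Otherwise take $m(j)$ proportional to $2^j\mathbf 1\{a\le j<a+w\}$. The left side of (2) is then proportional to $2^s\nu_a(s)$, and its right side to $2^sB_1(s)$. We can therefore scale $m$ so that, given $S=s$, step 2 selects some text with probability $\nu_a(s)/(MB_1(s))\le1$. None of these choices uses $\beta$.

**Lemma 5.** *If $n\ge500\,(T+v(p_\beta)/d^2)$ and $|b/\beta-1|\le1/w$, the tuned trial accepts with probability at least $c$.*

**The frozen trial.** Since $\beta$ ranges over $(0,\infty)$, a fixed budget cannot always locate it. A second trial handles the temperatures that are far from all relevant energy scales.

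Sort the texts so that $0=E_1\le\dots\le E_N$. Call the energies $E_{2^i}$, for $0\le i\le\lfloor\Lambda\rfloor$, the *anchors*. Put $\tau=\lceil T\rceil$ and $G=\tau\log_2(K\tau)$.

The trial takes an index $i$. Texts of rank less than $2^{i+1}$ are called *low* and have $k(y)=0$. Let $m(0)$ be the reciprocal of their number, and let $m$ vanish elsewhere. If all texts are low, the bath is empty.

Otherwise, the bath has unit $\delta=E_{2^{i+1}}/\tau$ and consists of $\tau$ tokens, each with one symbol at level $0$ and $K-1$ at level $1$. As $K^\tau\ge N$, we can assign a distinct configuration with $S>0$ to each remaining text $y$. Let $k(y)$ be its value of $S$. Then $\delta k(y)\le E(y)$, and (2) holds.

**Lemma 6.** *Suppose that $\beta E_{2^i}\le2$, and that either $i=\lfloor\Lambda\rfloor$ or $\beta E_{2^{i+1}}\ge G$. Then the frozen trial accepts with probability at least $1/(16e)$.*

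It remains to decide which trial to run.

**Lemma 7.** *For every budget $n$, there is a procedure that uses at most $C(n+\log^2(2\Lambda))$ tokens and returns either a guess $b$ or an index $i$. At every $\beta>0$, with probability at least $1/2$, it returns a guess with $|b/\beta-1|\le1/w$ or an index that satisfies the assumptions of Lemma 6.*

The model repeats this measurement and the corresponding trial, with growing budgets, until a text is accepted. Lemmas 5–7 are proved in Appendices D and E, and Theorem 3.1(ii) in Appendix F.

## 5 Two shortcuts that do not work

Our model writes an unbounded number of tokens, and its design uses the whole distribution $p$. We now show why these two features appear.

### 5.1 Bounded length is almost never enough

**Theorem 5.1.** *Suppose that $N>K$ and that $E_2,\dots,E_N$ are linearly independent over $\mathbb Q$, as is the case for Lebesgue-almost every $p$. Then no model of bounded length is well-tempered for $p$.*

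The proof is in Appendix G. For a generic language, either one token suffices or no fixed number of tokens does. In particular, no change of tokenisation can make temperature exact.

### 5.2 Accuracy-preserving decoders cannot cool

Let $p$ now be an ordinary autoregressive model on strings of $T$ tokens, possibly with zero probabilities. A *decoder* is a randomised algorithm that queries next-token distributions of $p$ at prefixes of its choice, and then outputs a string with some law $q$. It may know the desired temperature.

Let $Q(p)$ be the expected number of distinct prefixes of the strings that it queries or outputs, including the empty prefix. This counts the tokens processed when shared prefixes are cached. As for classifiers, we call the decoder *accuracy-preserving* if $\operatorname{argmax}q=\operatorname{argmax}p$ for every $p$.

**Theorem 5.2.** *An accuracy-preserving decoder satisfies, for every model $p$,*
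$$\max_yq(y)\le2K\,Q(p)\,\max_yp(y).$$

Such a decoder can lower the min-entropy by at most $\log(2KQ(p))$. In particular, a decoder that samples $p_\beta$ for all $p$, with $\beta>1$ fixed, has a cost exponential in $T$ even when the tokens are i.i.d. with unequal positive probabilities.

Worst-case query lower bounds are known for related sampling problems (Huang et al., 2024; Zhu and Lu, 2026). Theorem 5.2 holds on each individual model and assumes only that the mode is preserved. Its proof, in Appendix H, is a randomised form of the optimality argument for A\* search (Dechter and Pearl, 1985).

## 6 Discussion

Token-level temperature can reproduce sequence-level temperature exactly. The number of tokens required is governed by the heat capacity, which is also the quantity that describes how entropy varies with temperature.

Theorem 3.1 counts tokens. It does not bound the work needed to compute the next-token distributions, and it does not say that training will find them. Theorem 5.2 shows that efficient constructions must use more than query access to an arbitrary model. Which structured languages have efficiently learnable well-tempered models remains open. It would also be interesting to know how much can be saved by asking only that $P_\beta=p_{\varphi(\beta)}$ for an increasing function $\varphi$ close to the identity.

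Two messages follow from our results:

- *The response to temperature depends on how a text is generated.* Two models can agree exactly at temperature one while only one of them has the guarantees of a tempered classifier.
- *Heterogeneous languages are the expensive ones.* Markov chains can be well-tempered at a constant overhead, whereas mixing two genres of different entropies already forces a quadratic scratchpad.

## References

- Azizi, S., Baghaei Potraghloo, E., Ahmadi, M., Kundu, S. and Pedram, M. (2026). Power-SMC: low-latency sequence-level power sampling for training-free LLM reasoning. arXiv:2602.10273.
- Correa, L. A., Mehboudi, M., Adesso, G. and Sanpera, A. (2015). Individual quantum probes for optimal thermometry. *Physical Review Letters*.
- Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.
- Dechter, R. and Pearl, J. (1985). Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*.
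- Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- *Exact probability powering from samples alone at the collision scale.* arXiv:2612.47133.
- Gao, S. (2001). Absolute irreducibility of polynomials via Newton polytopes. *Journal of Algebra*.
- Grünbaum, B. (2003). *Convex Polytopes*, 2nd edition. Springer.
- Han, T. S. and Hoshi, M. (1997). Interval algorithm for random number generation. *IEEE Transactions on Information Theory*.
- Huang, A. et al. (2024). Self-improvement in language models: the sharpening mechanism. arXiv:2412.01951.
- Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*.
- Karan, A. and Du, Y. (2025). Reasoning with sampling: your base model is smarter than you think. arXiv:2510.14901.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
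- Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*.
- Knuth, D. E. and Yao, A. C. (1976). The complexity of nonuniform random number generation. In *Algorithms and Complexity*. Academic Press.
- Mattei, P.-A. and Loureiro, B. (2026). The well-tempered classifier: some elementary properties of temperature scaling. arXiv:2602.14862.
- Morin, F. and Bengio, Y. (2005). Hierarchical probabilistic neural network language model. *AISTATS*.
- Morina, G., Łatuszyński, K., Nayar, P. and Wendland, A. (2022). From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Annals of Applied Probability*.
- Mossel, E. and Peres, Y. (2005). New coins from old: computing with unknown bias. *Combinatorica*.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*.
- Reeb, D. and Wolf, M. M. (2015). Tight bound on relative entropy by entropy difference. *IEEE Transactions on Information Theory*.
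- Shih, A., Sadigh, D. and Ermon, S. (2023). Long horizon temperature scaling. *ICML*.
- Skobelev, K., Fithian, E. and Han, X. Y. (2026). Fine-tuning fixes mode collapse and over-dispersion in LLMs. arXiv:2609.16454.
- Zhu, Y. and Lu, Y. (2026). On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381.

# Appendix

## A Proof of Lemma 1 (bounds on the heat capacity)

We have $\psi_q(0)=\psi_q'(0)=0$ and, for $\lambda<1$,
$$\psi_q''(\lambda)=\mathrm{Var}_{q_{1-\lambda}}(\log q)=\frac{V(q_{1-\lambda})}{(1-\lambda)^2}.$$
Letting $\lambda\to0$ gives $V(q)\le v(q)$. For $\lambda\in[-1,1/2]$, Taylor's formula gives $2\psi_q(\lambda)\le4\lambda^2\sup_{1/2\le\alpha\le2}V(q_\alpha)$. For $\lambda\in[1/2,1]$, equation (1) gives $2\psi_q(\lambda)\le2\log n\le8\lambda^2\log n$.

Under any distribution $r$ on $n$ points, the event $\{-\log r(y)>u\}$ has probability at most $ne^{-u}$. Hence
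$$V(r)\le\int_0^\infty2u\min\{1,ne^{-u}\}\,du=\log^2n+2\log n+2\le4(\log_2n)^2 .$$
Since also $8\log n\le16(\log_2n)^2$, the last inequality follows. ∎

## B Proofs of the lower bounds

**Lemma 2.** Let $\gamma=(1-\lambda)\beta$. By (1) and Lemma 1, every next-token distribution satisfies
$$\mathrm{KL}(\pi_\beta\|\pi_\gamma)=\psi_{\pi_\beta}(\lambda)\le8\lambda^2\ell^2 .$$
Truncate the run after $t$ tokens. By the chain rule, the divergence between its laws at $\beta$ and $\gamma$ is at most $8\lambda^2\ell^2L(\beta)$. By data processing, the same bound holds for the variable that equals the returned text if the model has stopped, and the extra outcome otherwise. Let $t\to\infty$ and use the lower semicontinuity of the divergence. ∎

**Theorem 3.1(i).** For a well-tempered model, Lemma 2 and (1) give $\psi_{p_\beta}(\lambda)\le8\lambda^2\ell^2L(\beta)$ on $[-1,1)$, and also at $\lambda=1$ by continuity. Thus $v(p_\beta)\le16\ell^2L(\beta)$.

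Next, the set of possible runs does not depend on $\beta$. Consider one that has $t$ tokens and returns $y$. As $\beta\to0$, its probability tends to a limit of at least $K^{-t}$. This probability is at most $p_\beta(y)$, which tends to $1/N$. Hence $t\ge T$. ∎

**Proposition 1.** Let $\gamma=(1+3/W)\beta$. As a function of $s=-\log p_\beta(y)$, the ratio $p_\gamma/p_\beta$ equals $Re^{-3(s-a)/W}$ for some $R>0$. If $R\ge2$, the first event gains probability at least $1/4$ when $\beta$ is replaced by $\gamma$. If $R<2$, the second event loses at least $(1-2e^{-3})/4>1/5$.

In both cases $P_\beta$ and $P_\gamma$ are at total variation distance at least $1/5-2/20=1/10$. Pinsker's inequality and Lemma 2 give $1/50\le72\ell^2L(\beta)/W^2$. ∎

## C Proof of Lemma 3 (the Boltzmann factor)

Put $\xi=2^{-\beta D}\le1$. A token with two symbols of probabilities proportional to $(1,2^{-D})$ has, after tempering, probabilities proportional to $(1,\xi)$.

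For known $a\in[1/2,3/4]$, draw such a token. Return "up" on the first symbol. On the second, return "down" with probability $a$ and otherwise start again. This takes at most $C$ tokens in expectation, and returns "down" with probability $a\xi/(1+a\xi)$.

For $j\ge0$, let $a_j=\frac34(2/3)^{2^{-j}}$ and $n_j=4^{j+1}$. Start a walk at $i=1$, in stage $j=0$. During stage $j$, move up or down by one as above with $a=a_j$, until $i\in\{0,n_j\}$. If $i=0$, succeed. If $i=n_j$, continue to stage $j+1$ with probability
$$(a_j/a_{j+1})^{n_j}=(2/3)^{2^{j+1}},$$
and fail otherwise.

The walk has upward drift at least $1/7$, so stage $j$ takes at most $7n_j$ steps in expectation. Stage $j\ge1$ is reached with probability at most $(2/3)^{2^j}$. The expected number of tokens is therefore at most $C$.

Consider the process $(a_j\xi)^i$, set to zero upon failure. Its conditional mean is preserved by each step of the walk and by each change of stage. It is thus a martingale in $[0,1]$ that ends at the indicator of success. The probability of success is its initial value $a_0\xi=\xi/2$. ∎

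## D Proof of Lemma 5 (the tuned trial)

Write $v=v(p_\beta)$ and $\rho=b/\beta$. Since $\kappa\le3\Lambda\le6Td$, the assumptions give
$$\kappa\le\frac{nd}{80}\le\frac{w^2}{80},\qquad v\le\frac{w^2}{500},\qquad w\le\frac{nd}{20},\qquad|\rho-1|\le\frac1w\le\frac1{20}.\tag{5}$$

**Step 1: the rounded energy has Gaussian tails.** Let $\mu_0=\mathbb E_{p_\beta}[\beta E]$ and $I=\beta E-\mu_0$. Since $0\le\beta E\le-\log_2p_\beta$, we have $0\le\mu_0\le\Lambda$. Moreover $I\log2=-\log p_\beta-H(p_\beta)$, so
$$\mathbb E_{p_\beta}2^{\lambda I}\le e^{\lambda^2v/2}\qquad\text{for }|\lambda|\le1 .$$
The density of $p_b$ with respect to $p_\beta$ is $2^{(1-\rho)I}/\mathbb E_{p_\beta}2^{(1-\rho)I}$. Its denominator is at least one by Jensen's inequality. Hence, for $|\lambda|\le1/2$,
$$\mathbb E_{p_b}2^{\lambda\rho I}\le e^{(\lambda\rho+1-\rho)^2v/2}\le e^{2v\lambda^2+1}.$$
Let $0\le z\le\kappa$ and take $\lambda=\pm40z/w^2$, which is allowed by (5). Then $2v\lambda^2\le7z^2/w^2$. Since $40\log2>25$, Markov's inequality gives
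$$p_b(|\rho I|\ge z-1)\le Ce^{-18z^2/w^2}.$$

Put $\mu=\lfloor\rho\mu_0\rfloor\in[0,\kappa]$, and note that $\sum_y2^{-k(y)}\ge Z(b)\ge1$. If $k(y)<\kappa$, then $r(y)\le2p_b(y)$ and $|k(y)-\mu|\le|\rho I(y)|+1$. The texts with $k(y)=\kappa$ have total $r$-mass at most
$$N2^{-\kappa}\le2^{-\kappa/2}\le e^{-18z^2/w^2},$$
where we used $z^2/w^2\le\kappa/80$. Finally, $|k-\mu|$ never exceeds $\kappa$. We conclude that
$$r(|k-\mu|\ge z)\le Ce^{-18z^2/w^2}\qquad\text{for all }z\ge0.\tag{6}$$

**Step 2: $M\le C$.** It suffices to exhibit one good shift. Let $s_0=nd/3$ and $a=s_0-\mu$. By (5), $\nu_a$ is supported in $[0,nd]$. For $s$ in this interval, put $z=(|s-s_0|-w)_+$. Then $(s-s_0)^2\le2z^2+2w^2$, and (6) gives
$$\nu_a(s)\le\frac1w\,r(|k-\mu|\ge z)\le\frac Cw\,e^{-9(s-s_0)^2/w^2}.\tag{7}$$

Under $B_1$, the number of gap tokens at level $d$ is binomial with parameters $(n,1/3)$, and the level of the ladder token is uniform on $\{0,\dots,d-1\}$. Let $j=\lfloor s/d\rfloor$, and let $h$ be the binary entropy. We use the standard bound $\binom nj\ge e^{nh(j/n)}/\sqrt{2n}$ (Cover and Thomas, 2006, Lemma 17.5.1), which is trivial for $j\in\{0,n\}$. Bounding the Bernoulli divergence by the $\chi^2$ divergence, we get
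$$B_1(s)\ge\frac{e^{-n\,\mathrm{KL}(j/n\,\|\,1/3)}}{d\sqrt{2n}}\ge\frac{e^{-9(j-n/3)^2/(2n)}}{\sqrt2\,w}\ge\frac cw\,e^{-9(s-s_0)^2/w^2}.$$
The last step uses $|j-n/3|\le|s-s_0|/d+1$. Comparison with (7) gives $M\le C$.

**Step 3: a text is selected with constant probability.** Let $\nu=\nu_a$ for the shift actually chosen, so that $\nu\le MB_1$. Let $t=\beta/b$, so that $|t-1|\le2/w$. Since $B_t(s)\propto B_1(s)2^{(1-t)s}$,
$$\mathbb E_{B_1}\frac{B_1}{B_t}=\mathbb E_{B_1}2^{(t-1)S}\ \mathbb E_{B_1}2^{(1-t)S}\le\exp\Big(\frac{(n+1)d^2(t-1)^2\log^22}{4}\Big)\le2 .$$
Here we applied Hoeffding's lemma to the $n+1$ independent levels, each of which lies in $[0,d]$. By Jensen's inequality, the probability of selecting a text is
$$\frac1M\,\mathbb E_\nu\frac{B_t}{B_1}\ge\frac1{M\,\mathbb E_\nu[B_1/B_t]}\ge\frac1{M^2\,\mathbb E_{B_1}[B_1/B_t]}\ge\frac1{2M^2}.$$

**Step 4: the selected text is accepted with constant probability.** By (3), the selected text has law proportional to $2^{-tk(y)}$. It is therefore accepted with probability $Z(\beta)/(2\sum_y2^{-tk(y)})$. Treating the texts with $k(y)=\kappa$ separately, and using $|t-1|\le1/10$, we have
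$$\sum_y2^{-tk(y)}\le2^tZ(\beta)+N2^{-t\kappa}\le4Z(\beta).$$
The trial thus accepts with probability at least $1/(16M^2)\ge c$. ∎

## E Proofs of Lemmas 6 and 7 (the frozen trial and the measurement)

**Lemma 6.** If the bath is not empty, then $\beta\delta\ge\log_2(K\tau)$. Hence
$$\mathbb P(S=0)=\big(1+(K-1)2^{-\beta\delta}\big)^{-\tau}\ge(1+1/\tau)^{-\tau}\ge1/e .$$
If it is empty, then $S=0$ surely. Given $S=0$, a uniform low text is selected. With probability at least $1/2$ its rank is at most $2^i$, and it is then accepted with probability at least $1/8$. ∎

**Lemma 7.** Let $\eta=1/(16d)$, and let $J$ be the least integer with $(1+\eta)^J\ge2G$. Form the grid of all numbers $(1+\eta)^j/A$, where $0\le j\le J$ and $A$ is a positive anchor. Sort it as $b_1<\dots<b_R$, and put $b_0=0$ and $b_{R+1}=\infty$. There are at most $\Lambda+1$ anchors, and $J\le Cd\log(2G)$. Hence $\log(R+2)\le C\log(2\Lambda)$.

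To compare $\beta$ with a grid point $b$, draw gap tokens with unit $1/b$. Declare "$\beta\ge b$" if the frequency of level $d$ is at most $1/3$, and "$\beta\le b$" otherwise. If $|\beta/b-1|>\eta$, then (4) shows that the probability of level $d$ differs from $1/3$ by at least $c$, in the correct direction. In that case Hoeffding's inequality makes the error probability exponentially small in the number of tokens.

Run a bisection on the grid, with $C\log(2\Lambda)$ tokens per comparison. It uses at most $C\log^2(2\Lambda)$ tokens. By a union bound, with probability at least $3/4$ it finds $j\in\{0,\dots,R\}$ such that
$$(1-\eta)b_j\le\beta\le(1+\eta)b_{j+1}.\tag{8}$$
The procedure continues according to two cases, which we analyse on the event (8).

*Case 1: $b_{j+1}\le(1+\eta)b_j$.* Then $u=d(\beta/b_j-1)$ lies in $[-1/4,1/4]$, where $|\theta'|\ge c$. Draw $Cn$ further gap tokens with unit $1/b_j$. Choose $\hat u\in[-1/4,1/4]$ so that $\theta(\hat u)$ is closest to the observed frequency. By Chebyshev's inequality, $|\hat u-u|\le1/(2\sqrt n)$ with probability at least $3/4$. Return $b=b_j(1+\hat u/d)$. On that event,
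$$|b/\beta-1|=\frac{|\hat u-u|}{d+u}\le\frac1w .$$

*Case 2: $b_{j+1}>(1+\eta)b_j$.* For each positive anchor $A$, the grid divides $[1/A,(1+\eta)^J/A]$ into intervals whose endpoints have ratio at most $1+\eta$. The interval $(b_j,b_{j+1})$ therefore lies outside it, so $Ab_{j+1}\le1$ or $Ab_j\ge2G$.

Return the largest $i$ whose anchor $A$ is zero or satisfies $Ab_{j+1}\le1$. Such an index exists because $E_1=0$. By (8), $\beta E_{2^i}\le1+\eta\le2$. The next anchor, if there is one, satisfies $\beta E_{2^{i+1}}\ge(1-\eta)2G\ge G$.

The overall probability of success is at least $9/16$. ∎

## F Proof of Theorem 3.1(ii) (the upper bound)

Let $T'=T+\log^2(2\Lambda)$. A *round* with budget $n\ge T'$ runs the procedure of Lemma 7, followed by the tuned trial if it returns a guess and by the frozen trial if it returns an index. At every temperature, a round uses at most $Cn$ tokens in expectation. By Lemmas 5–7, it accepts with probability at least a universal $c_0>0$ as soon as
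$$n\ge n^\star:=500\,(T'+v(p_\beta)/d^2).$$

Choose a universal integer $h$ with $(1-c_0)^h\le1/8$. The model goes through the budgets $9\cdot4^i\ge T'$ in increasing order, runs $h$ rounds with each, and returns the first accepted text. Each random choice is a token whose untempered distribution depends only on earlier tokens, so this is a model in the sense of Section 2.

Fix $\beta$, and let $\bar n\le4n^\star$ be the first budget that is at least $n^\star$. The budgets up to $\bar n$ cost at most $Ch\bar n$ tokens in expectation. The budget $4^j\bar n$ is reached with probability at most $8^{-j}$. Hence the model stops almost surely, and
$$L(\beta)\le Ch\bar n\Big(1+\sum_{j\ge1}4^j8^{-j}\Big)\le C\Big(T'+\frac{v(p_\beta)}{\ell^2}\Big).$$

Given everything that precedes it, each trial accepts $y$ with probability proportional to $p_\beta(y)$, by Lemma 4. Summing over trials shows that $P_\beta$ is proportional to $p_\beta$, and hence equal to it.

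Finally, $\log^2(2\Lambda)\le C(1+\log^2T+(\log\log K)^2)$. Thus $T'\le CT$ under the assumption of the theorem. ∎

## G Proof of Theorem 5.1 (bounded length)

A model of bounded length has finitely many reachable prefixes $u$ at which it draws a token. Let $Z_u(\beta)=\sum_x\pi_u(x)^\beta$ be their normalising constants, each a sum of at most $K$ exponentials. The probability of returning the most likely text has the form $A(\beta)/\prod_uZ_u(\beta)$, where $A$ is a finite sum of exponentials. If the model is well-tempered, this probability is $1/Z(\beta)$, so
$$A\,Z=\prod_uZ_u .\tag{9}$$

The exponents $a$ of the functions $2^{-\beta a}$ involved generate a subgroup of $\mathbb R$ isomorphic to some $\mathbb Z^r$. Distinct exponentials are linearly independent, so (9) is an identity between real Laurent polynomials in $r$ variables. These form a unique factorisation domain whose units are the nonzero monomials. Let $f$ be an irreducible factor of $Z$. By (9), it divides some $Z_u$.

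The Newton polytope of a Laurent polynomial is the convex hull of its exponent vectors. We use two classical facts. The Newton polytope of a product is the Minkowski sum of those of its factors (Ostrowski's theorem, see Gao, 2001). A Minkowski summand of a simplex is a point or a homothetic copy of that simplex (Grünbaum, 2003, Section 15.1).

By the independence assumption, the Newton polytope of $Z$ is a simplex of dimension $N-1$. Since $f$ is not a monomial, its polytope also has dimension $N-1$. A translate of it is contained in the polytope of $Z_u$, which has dimension at most $K-1$. Hence $N\le K$, a contradiction. ∎

## H Proof of Theorem 5.2 (accuracy-preserving decoders)

Let $\lambda=\max_yp(y)$. The claim is trivial if $\lambda=1$, so assume $\lambda<1$. Let $\mathcal U$ be the set of prefixes whose probability exceeds $\lambda$. It contains the empty prefix and no complete string. Every string leaves $\mathcal U$ through a one-token extension of an element of $\mathcal U$, and that extension has probability at most $\lambda$. Hence $K|\mathcal U|\lambda\ge1$.

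Fix $u\in\mathcal U$. Let $p^u$ agree with $p$, except that it continues deterministically at $u$ and at all its extensions. Then $p^u$ has a unique most likely string $y_u$, which extends $u$. Let $q^u$ be the output law of the decoder on $p^u$.

Let $a_u$ be the probability that the decoder, run on $p$, queries or outputs a string that has $u$ as a prefix. Run the decoder on $p$ and on $p^u$ with the same internal randomness. Outside an event of probability $a_u$, the two runs coincide and their output is not $y_u$. For every string $y$, accuracy preservation on $p^u$ therefore gives
$$q(y)-a_u\le q^u(y)\le q^u(y_u)\le a_u .$$
Summing over $u\in\mathcal U$ yields $|\mathcal U|\,q(y)\le2\sum_ua_u\le2Q(p)$. Since $|\mathcal U|\ge1/(K\lambda)$, the result follows. ∎
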